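\documentclass[a4paper,10pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\X}{\mathcal X}
\newcommand{\Y}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{Nearest-Neighbor Skeleton Selection for Kernel Matrices:\\ Sharp Worst-Case Rates on Unstructured Point Clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localized Chebyshev cross approximation (LoCCA) takes the skeleton of a kernel matrix from the data points nearest to a Chebyshev grid. We determine how accurate any selection by nearest-neighbor searches can be on arbitrary point clouds. Let the clouds lie in two disjoint cubes of $\R^d$, $d\ge2$, and let the kernel be $\kappa(|x-y|)$, with $\kappa$ real-analytic on $(0,\infty)$ and not affine in $r^2$. After $q$ searches, the worst-case entrywise error of the best approximation by the selected rows has exact order $q^{-1/d}$ for LoCCA's grid, $q^{-2/d}$ for the best non-adaptive rule, and $q^{-2/(d-1)}$ for the best adaptive rule. The lower bounds allow randomization and any number of neighbors per search. Doubling the box of the Chebyshev grid attains the second rate. The third follows from a result on $C^k$ functions, $k\ge2$: finding a subset that controls all of them on the cloud up to $\eps$ takes $\Theta(\eps^{-\max\{(d-1)/2,\,d/k\}})$ single-neighbor searches in the worst case. Only searches are counted, not arithmetic.
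\end{abstract}

\paragraph{MSC Classification:} 65F55, 65D05, 41A63, 68Q17.

\section{Introduction}\label{sec:intro}

Let $\X=[-1,1]^d$, $d\ge2$, and let $\Y$ be a translate of $\X$ that is disjoint from it. Finite point clouds $X\subset\X$ and $Y\subset\Y$ define a kernel matrix $\K(X,Y)$. Throughout, we assume that
\begin{equation}\label{eq:kernel}
\K(x,y)=\kappa(|x-y|),\qquad \kappa \text{ is real-analytic on }(0,\infty),\qquad \kappa(r)\text{ is not affine in }r^2 .
\end{equation}
Examples are $1/r$, $\log r$, $(\cos r)/r$, $e^{-r^2}$ and $\sqrt{1+r^2}$. Such matrices are the off-diagonal blocks of hierarchical solvers, which often store them as cross approximations
\begin{equation}\label{eq:cross}
\K(X,Y)\approx \K(X,J)\,\K(I,J)^{-1}\,\K(I,Y),\qquad I\subset X,\quad J\subset Y .
\end{equation}
For all clouds, some skeleton $(I,J)$ of size $O(\log^d(1/\eps))$ gives entrywise accuracy $\eps$. The difficulty is to find it cheaply.

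\paragraph{Earlier Works:}
Cambier and Darve \cite{CD} choose the skeleton from Chebyshev grids on $\X$ and $\Y$, so it need not consist of data points. Singh, Dutta and Ambikasaran \cite{LoCCA} obtain a skeleton of data points. Their selection step, LoC-NS, replaces each of the $q=p^d$ Chebyshev nodes by its $l$ nearest neighbors in the cloud, and LoCCA then compresses the resulting submatrix. Their analysis regards the selected points as a tensor grid within $O(p^{-2})$ of the Chebyshev grid. Wu \cite{Wu} treats larger perturbations in one variable. An unstructured cloud, such as a sample of a curve or a surface, need not contain any such grid.

For arbitrary clouds, Cai, Nagy and Xi \cite[Corollary 3.4]{CNX} and Cai, Chow and Xi \cite[Theorem 2.3]{CCX} bound the error for Lipschitz kernels in terms of the covering radius of the selected points. These bounds are of first order, so in the worst case they give no better than $q^{-1/d}$. Har-Peled, Kumar, Mount and Raichel \cite{HKMR} study point sets that are accessible only by nearest-neighbor searches. They match the covering radius of the best $n$ points with $O(n)$ searches. Black and So \cite{BS} determine the cost of recovering the entire set. We know of no earlier lower bound for skeleton selection in this model. This leaves the following question.

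\begin{center}
\fbox{\parbox{0.88\textwidth}{How accurate is LoC-NS on an arbitrary cloud, and how much can be gained by moving its reference nodes, by taking more neighbors, or by choosing the nodes adaptively?}}
\end{center}

\paragraph{Our Contribution:}
We answer the question up to constant factors, for every kernel satisfying \eqref{eq:kernel}. The error in the table is the worst-case entrywise error of the best approximation by the selected rows.

\begin{center}
\begin{tabular}{lcc}
\hline
Placement of the searches & Error after $q$ searches & Searches for error $\eps$\\
\hline
Chebyshev grid of $\X$ (LoC-NS) & $\Theta(q^{-1/d})$ & $\Theta(\eps^{-d})$\\
Best non-adaptive rule & $\Theta(q^{-2/d})$ & $\Theta(\eps^{-d/2})$\\
Best adaptive rule & $\Theta(q^{-2/(d-1)})$ & $\Theta(\eps^{-(d-1)/2})$\\
\hline
\end{tabular}
\end{center}

In the plane, the worst-case error $p^{-1}$ of LoC-NS thus improves to $p^{-2}$ with $p^2$ fixed nodes and to $p^{-4}$ with $p^2$ adaptive ones, and no further. No nearest-neighbor rule retains the exponential convergence of Chebyshev interpolation on all clouds.

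Several ingredients have precedents. Nearest neighbors of a net approximate a convex body to second order, and the exponent $(d-1)/2$ is familiar from that theory and its packings of caps \cite{Dudley,BI,AHV}. We need these effects for nonlinear functions, whose level sets may be degenerate. Discarding the empty balls revealed by the searches comes from \cite{HKMR}. Our local length scale is of the type used by Fefferman and Phong \cite{FP}, and Lemma~\ref{lem:thin} is a covering-number relative of a theorem of Yomdin \cite{Yomdin}.

\paragraph{Highlights of the Article:}
\begin{itemize}
\item The lower bounds (Theorem~\ref{thm:main}) hold for each individual kernel in \eqref{eq:kernel}, for randomized rules, and for any processing of the selected rows. Their constants do not depend on $l$.
\item The Chebyshev grid of the doubled cube $2\X$ has optimal order among all non-adaptive rules.
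\item For $C^k$ functions with $k\ge2$, and $l=1$, the adaptive cost is $\Theta(\eps^{-\max\{(d-1)/2,\,d/k\}})$ searches (Theorem~\ref{thm:Ck}). Smoothness stops helping at $k=2d/(d-1)$, and there is no logarithmic loss even at that value.
\item The upper bounds give cross approximations \eqref{eq:cross} of rank $O(\log^d q)$, at the price of a factor $O(\log^{2d}q)$ in the error (Theorem~\ref{thm:cross}).
\end{itemize}

\paragraph{Outline of the Article:}
Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:alg} describes the selection rules. Section~\ref{sec:analysis} states and proves the theorems. Section~\ref{sec:concl} discusses their scope. The appendix proves a covering lemma.

\section{Preliminaries}\label{sec:prelim}

Table~\ref{tab:notation} lists the notation. By Banach's theorem \cite{Banach}, a symmetric multilinear form on Euclidean space attains its norm on the diagonal, so $|\nabla^jf|$ also bounds all mixed derivatives of order $j$ along unit vectors. The positive constants $c,C$, and those implicit in $\asymp$, depend at most on $d$, $k$, $\kappa$ and $\Y$.

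\begin{table}[ht]
\centering
\begin{tabular}{ll}
\hline
\textbf{Notation} & \textbf{Description}\\
\hline
$B(x,r)$ & Open Euclidean ball\\
$q,\ l$ & Number of searches, and number of neighbors per search\\
$\|f\|_A$ & $\sup_A|f|$, taken to be $0$ if $A$ is empty\\
$|\nabla^jf(x)|$ & $\max_{|v|=1}|\partial_v^jf(x)|$\\
$\|f\|_k$ & $\max_{0\le j\le k}\sup_{\R^d}|\nabla^jf|$, for real $f\in C^k(\R^d)$\\
$\|\cdot\|_{\max}$ & Largest absolute value of an entry of a matrix\\
\hline
\end{tabular}
\caption{Notation.}\label{tab:notation}
\end{table}

\subsection{Basic Definitions}

\begin{definition}[Selection Rule]
A \emph{cloud} is a nonempty finite set $X\subset\X$. A \emph{probe} at $z\in\R^d$ returns the $l$ points of $X$ nearest to $z$ in Euclidean distance, or all of $X$ if $\#X<l$. Ties are broken lexicographically. A \emph{selection rule} has access to $X$ only through at most $q$ probes, and outputs the set $S$ of returned points. It may be randomized and may depend on the kernel. It is \emph{non-adaptive} if the positions of its probes do not depend on $X$.
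\end{definition}

LoC-NS is the non-adaptive rule that probes the grid $\mathcal C_p=\{\cos\frac{(2i-1)\pi}{2p}:1\le i\le p\}^d$.

\begin{definition}[Skeleton Error]
For $S\subset X$, and for a selection rule $\mathcal A$ with output $S$, put
\[
E(S;X,Y)=\min_U\|\K(X,Y)-U\,\K(S,Y)\|_{\max},\qquad
\mathcal E(\mathcal A)=\sup_{X,Y}\ \mathbb E\,E(S;X,Y).
\]
The minimum is over all matrices $U$, and the supremum is over all clouds $X\subset\X$ and $Y\subset\Y$.
\end{definition}

Every approximation \eqref{eq:cross} with $I\subset S$ has error at least $E(S;X,Y)$. A lower bound on $E$ therefore applies to LoCCA whatever tolerance and pivoting it uses.

\begin{definition}[Norming Subset]
A set $S\subset X$ is \emph{$(k,\eps)$-norming} for $X$ if
\[
\|f\|_X\le4\|f\|_S+\eps\|f\|_k\qquad\text{for all } f\in C^k(\R^d).
\]
\end{definition}

\subsection{Kernel Sections and Their Jets}

We multiply the sections $\K(\cdot,y)$, $y\in\Y$, by a fixed smooth cutoff with compact support that equals $1$ near $\X$ and $0$ near $\Y$. Then $\|\K(\cdot,y)\|_k\le C$. We treat the sections $\K(x,\cdot)$ in the same way.

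\begin{lemma}\label{lem:dual}
\begin{enumerate}
\item[(i)] If $S$ is $(k,\eps)$-norming for $X$, then $E(S;X,Y)\le C\eps$ for every $Y$.
\item[(ii)] If a nonzero function $g=\sum_{y\in Y}c_y\K(\cdot,y)$ vanishes on $S$, then $E(S;X,Y)\ge\|g\|_X/\sum_y|c_y|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Give the pairs $(u,f)$, with $u\in\R^S$ and $\|f\|_k<\infty$, the norm $4\|u\|_\infty+\eps\|f\|_k$. For $x\in X$, the functional $(f|_S,f)\mapsto f(x)$ has norm at most $1$. A Hahn--Banach extension gives weights $U_{xs}$ such that $|f(x)-\sum_sU_{xs}f(s)|\le\eps\|f\|_k$ for all $f$. Apply this to $f=\K(\cdot,y)$.

(ii) For every $U$, the matrix $\K(X,Y)-U\K(S,Y)$ maps the vector $(c_y)$ to $g|_X$.
\end{proof}

The \emph{jet} of $g$ at $a$ is the triple $(g(a),\nabla g(a),\nabla^2g(a))$. The next lemma shows that combinations of kernel sections have arbitrary jets, apart from at most one linear constraint.

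\begin{lemma}\label{lem:jets}
There are a number $\nu\in\R$ and a finite set $Y_0\subset\Y$ with the following property. Let $a\in\X$, $\alpha\in\R$, $b\in\R^d$, and let $H$ be a symmetric matrix with $\tr H=\nu\alpha$. Then some $g=\sum_{y\in Y_0}c_y\K(\cdot,y)$ has the jet $(\alpha,b,H)$ at $a$, and $\sum_y|c_y|\le C(|\alpha|+|b|+\|H\|)$.
\end{lemma}

\begin{proof}
Write $\K(x,y)=\phi(|u|^2/2)$ with $u=x-y$. By \eqref{eq:kernel}, none of $\phi,\phi',\phi''$ vanishes identically. Every linear functional on jets has the form
\[
\alpha'g+\mu\Delta g+b'\cdot\nabla g+\tr(A\nabla^2g),\qquad A=A^\top,\quad \tr A=0 .
\]
Suppose that it annihilates the jet at $a$ of $\K(\cdot,y)$ for all $y\in\Y$. Then
\[
(\alpha'\K+\mu\Delta_x\K)+\phi'\,b'\cdot u+\phi''\,u^\top Au=0
\]
for $u$ in an open set. By analyticity, this holds on the connected set $\R^d\setminus\{0\}$. On each sphere centered at $0$, the three terms are spherical harmonics of degrees $0$, $1$ and $2$, so they vanish separately. Hence $b'=0$, $A=0$ and $\alpha'\K+\mu\Delta_x\K\equiv0$.

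These conditions do not involve $a$. The jets of the sections therefore span the same space $\mathcal J$ at every $a\in\X$. Either $\mathcal J$ contains all jets, in which case we take $\nu=0$, or $\Delta_x\K=\nu\K$ for some $\nu$ and $\mathcal J=\{\tr H=\nu\alpha\}$. At each $a$, the jets of finitely many sections form a basis of $\mathcal J$. They remain a uniformly well-conditioned basis near $a$. Compactness of $\X$ gives $Y_0$ and $C$.
\end{proof}

\section{The Algorithms}\label{sec:alg}

\subsection{Selection on an Enlarged Chebyshev Grid}

The non-adaptive rule is LoC-NS with the grid $2\mathcal C_p\subset[-2,2]^d$ in place of $\mathcal C_p$. Its probes outside $\X$ find points on the boundary of $\X$ that other data points hide from all nodes of $\mathcal C_p$.

\subsection{Adaptive Node Selection}

The adaptive rule uses only the nearest point $s$ returned by a probe at $z$. The ball $B(z,|z-s|)$ contains no data. The rule maintains the set $S$ of returned points and the part $V$ of $\X$ outside all such balls, so that $X\subset V$ at all times. It looks for a smooth function that is small on $S$ and large somewhere on $V$. It then either finds a data point at which that function is large, or shrinks $V$.

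\begin{algorithm}[ht]
\caption{Adaptive Node Selection}\label{alg:adaptive}
\begin{algorithmic}[1]
\State \textbf{Input:} Integer $k\ge2$, tolerance $0<\eps\le1$, probe access to $X$
\State $S\gets\emptyset$, \ $V\gets\X$, \ $t\gets1$
\While{$t>\eps/4$}\Comment{one \emph{stage}}
\State $t\gets t/2$, \ $\tau\gets t^{1/k}$
\State Tile $\R^d$ by closed cubes, called \emph{cells}, of side $h=\tau/(30\sqrt d)$
\While{some $f$ and $x\in V$ satisfy $\|f\|_k\le1$, $\|f\|_S\le t$, $f(x)>4t$}\Comment{one \emph{step}}
\State Choose such $f$ and $x$, and a cell $Q$ containing $x$
\State Cover $Q\cap\{f\ge3t\}$ by the balls of Lemma~\ref{lem:cover}, which lie in $\{f>2t\}$
\State Probe the center of each ball, and update $S$ and $V$
\EndWhile
\EndWhile
\State \Return $S$
\end{algorithmic}
\end{algorithm}

The test in line 6 uses only information already collected and costs no probes. We make no claim about its arithmetic cost.

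\subsection{Cross Approximation from the Selected Nodes}

Given selected sets $S\subset X$ and $T\subset Y$, choose $n\ge0$ and subsets $I\subset S$, $J\subset T$ of size $n$ that maximize
\begin{equation}\label{eq:vol}
\eps^{-n}\,|\det\K(I,J)| ,
\end{equation}
and return \eqref{eq:cross}. For $n=0$, the determinant is $1$ and the approximation is $0$. This is the maximal-volume principle of Goreinov and Tyrtyshnikov \cite{GT}, with a penalty that fixes the rank. The choice depends only on $\K(S,T)$ and $\eps$.

\section{Theoretical Analysis}\label{sec:analysis}

\begin{theorem}[Sharp Rates for Kernel Matrices]\label{thm:main}
Let $d\ge2$ and let $\K$ satisfy \eqref{eq:kernel}. The following hold for all $p,q,l\ge1$, with constants independent of $p$, $q$ and $l$.
\begin{enumerate}
\item[(a)] LoC-NS with $q=p^d$ nodes has $\mathcal E\asymp q^{-1/d}$.
\item[(b)] The infimum of $\mathcal E$ over non-adaptive rules with $q$ probes is $\asymp q^{-2/d}$. The grid $2\mathcal C_p$ with $p=\lfloor q^{1/d}\rfloor$ attains this order.
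\item[(c)] The infimum of $\mathcal E$ over all rules with $q$ probes is $\asymp q^{-2/(d-1)}$.
\end{enumerate}
The lower bounds use the fixed set $Y=Y_0$. The cloud $X$ has at most $4dl$ points in (a) and (b), and at most $8dlq$ points in (c).
\end{theorem}

\begin{theorem}[Sharp Cost of a Norming Subset]\label{thm:Ck}
Let $d,k\ge2$, $l=1$, $0<\eps\le1$ and $\gamma=\max\{(d-1)/2,\,d/k\}$. For every cloud, Algorithm~\ref{alg:adaptive} returns a $(k,\eps)$-norming subset after at most $C\eps^{-\gamma}$ probes. Conversely, if a rule with $q\ge1$ probes returns such a subset with probability greater than $1/2$ for every cloud, then $q\ge c\eps^{-\gamma}$. The constants depend only on $d$ and $k$.
\end{theorem}

All three lower bounds in Theorem~\ref{thm:main} use a cloud that lies, except for one point, on the zero set of a combination of kernel sections. The points on the zero set hide the remaining point from most probes.

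\subsection{Error Bounds for Non-Adaptive Selection}

\begin{lemma}\label{lem:net}
Let $S$ be obtained by probing a finite set $Z$.
\begin{enumerate}
\item[(i)] If every point of $\X$ is within $\delta$ of $Z$, then $S$ is $(1,2\delta)$-norming for $X$.
\item[(ii)] If every point of $2\X$ is within $\delta$ of $Z$, then $S$ is $(2,2\delta^2)$-norming for $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), every $x\in X$ is within $2\delta$ of $S$, and the claim follows.

For (ii), let $\|f\|_2\le1$ and $x\in X$. Choose $z\in Z$ within $\delta$ of $x+\frac12\nabla f(x)\in2\X$, and let $s\in S$ be its nearest neighbor. From $|s-z|\le|x-z|$ we obtain
\[
|s-x|^2\le2(z-x)\cdot(s-x)\le\nabla f(x)\cdot(s-x)+2\delta|s-x| .
\]
Taylor's theorem now gives $f(s)\ge f(x)+\frac12|s-x|^2-2\delta|s-x|\ge f(x)-2\delta^2$. Applying this also to $-f$, we get $\|f\|_X\le\|f\|_S+2\delta^2$.
\end{proof}

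\begin{lemma}[Hiding One Point]\label{lem:hide}
There is $\rho_0>0$ such that the following hold for $0<\rho\le\rho_0$ and $l\ge1$, in each case with a cloud $X\ni a$ of at most $4dl$ points.
\begin{enumerate}
\item[(i)] For $a\in[-\frac12,\frac12]^{d-1}\times\{-1\}$, we can arrange that no probe in $\X\setminus B(a,5\sqrt d\rho)$ returns $a$, and that $E(X\setminus\{a\};X,Y_0)\ge c\rho$.
\item[(ii)] For $a\in[-\frac12,\frac12]^d$, we can arrange that no probe in $\R^d\setminus B(a,5\sqrt d\rho)$ returns $a$, and that $E(X\setminus\{a\};X,Y_0)\ge c\rho^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix distinct $\mu_1,\dots,\mu_l\in[\frac14,\frac12]$. Below, $1\le i<d$ and $1\le n\le l$.

In case (i), use the directions $v=e_d\pm\mu_ne_i$, and let $g$ be given by Lemma~\ref{lem:jets} with the jet $(\rho,\,-e_d,\,\nu\rho\,\mathrm{Id}/d)$ at $a$. Then $g(a+2\rho v)=-\rho+O(\rho^2)$.

In case (ii), use the directions $v=\pm e_d\pm\mu_ne_i$ and the jet
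\[
\bigl(\rho^2,\ 0,\ 2e_1e_1^\top-2e_de_d^\top+\nu\rho^2\,\mathrm{Id}/d\bigr).
\]
Since $v_1^2-v_d^2\le-\frac34$, we have $g(a+2\rho v)\le-2\rho^2+O(\rho^3)$.

In both cases $\sum|c_y|\le C$, so the remainders are uniform. For small $\rho$, the function $g$ therefore has a zero $a+\theta_vv\in\X$ with $0<\theta_v<2\rho$, for each direction $v$. Let $X$ consist of $a$ and these zeros, which are distinct. Lemma~\ref{lem:dual}(ii) gives the bounds on $E$.

Let $z$ be a probe in the stated region, and put $w=z-a$. In case (i) we have $w_d\ge0$, because $z\in\X$. For each $n$, some direction $v$ with parameter $\mu_n$ then satisfies
\[
w\cdot v=|w_d|+\mu_n\max_{i<d}|w_i|\ge\frac{|w|}{4\sqrt d}\ge\frac54\rho .
\]
As $|v|^2\le\frac54$, we get $|w-\theta_vv|^2-|w|^2=\theta_v(\theta_v|v|^2-2w\cdot v)<0$. Thus $l$ points of $X$ are strictly closer to $z$ than $a$ is.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
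Every point of $\X$ is within $\pi\sqrt d/(2p)$ of $\mathcal C_p$. The upper bounds follow from Lemmas~\ref{lem:net} and~\ref{lem:dual}(i).

For the lower bound in (a), choose $a_1\in[-\frac12,\frac12]$ at distance at least $1/(2p)$ from the $p$ univariate Chebyshev nodes. Apply Lemma~\ref{lem:hide}(i) with $a=(a_1,0,\dots,0,-1)$ and $\rho=c/p$. For small $c$, no node returns $a$.

For (b), take $\rho=cq^{-1/d}$ so small that there are $2q$ disjoint balls $B(a,5\sqrt d\rho)$ with centers in $[-\frac12,\frac12]^d$. At most $q$ of them contain a probe. Hence some fixed ball contains no probe with probability at least $1/2$. The probes do not depend on $X$, so we may apply Lemma~\ref{lem:hide}(ii) at its center.
\end{proof}

\subsection{A Lower Bound for Adaptive Selection}

To defeat an adaptive rule we need many hiding places in the same cloud. We put them just above a strictly convex part of a zero set.

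\begin{proposition}\label{prop:lower}
For every rule with $q\ge1$ probes and every $l\ge1$, there is a cloud $X$ of at most $8dlq$ points such that $E(S;X,Y_0)\ge cq^{-2/(d-1)}$ with probability at least $1/2$.
\end{proposition}

\begin{proof}
\emph{Step 1: The clouds.}
Let $g$ be given by Lemma~\ref{lem:jets} with the jet $(0,e_d,\operatorname{diag}(1,\dots,1,1-d))$ at the origin. Near the origin, its zero set is a graph $x_d=\varphi(u)$, $u\in\R^{d-1}$, with $\varphi(0)=0$, $\nabla\varphi(0)=0$ and $\nabla^2\varphi(0)=-\mathrm{Id}$. Fix $0<\rho_1\le\frac12$ such that, for $|u|\le\rho_1$ and $0\le\eta\le\rho_1$,
\[
|\nabla\varphi(u)|\le\tfrac12,\qquad-2\,\mathrm{Id}\preceq\nabla^2\varphi(u)\preceq-\tfrac12\,\mathrm{Id},\qquad g(u,\varphi(u)+\eta)\ge\eta/2 .
\]
Take $\rho=cq^{-1/(d-1)}\le\rho_1/4$ so small that $\{|u|\le\rho_1/2\}$ contains a set $\mathcal U$ of $2q$ points at mutual distances greater than $12\sqrt d\rho$. Choose sets $\Theta_1\subset[\rho,2\rho]$ and $\Theta_2\subset(0,\rho^2/2]$ with $l$ elements each. Define
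\[
X_0=\{(w,\varphi(w)):w=u\pm\theta e_i,\ u\in\mathcal U,\ i<d,\ \theta\in\Theta_1\cup\Theta_2\}.
\]
For $u\in\mathcal U$, put $a_u=(u,\varphi(u)+\rho^2)$ and $X_u=X_0\cup\{a_u\}$. Then $\#X_u\le8dlq$. Since $g$ vanishes on $X_0$, Lemma~\ref{lem:dual}(ii) gives
\begin{equation}\label{eq:missed}
E(X_0;X_u,Y_0)\ge c\rho^2 .
\end{equation}

\emph{Step 2: A probe detects at most one $u$.}
Say that $z=(z',z_d)$ \emph{detects} $u$ if probing $X_u$ at $z$ returns $a_u$. Put
\[
G(w)=|w-z'|^2+(\varphi(w)-z_d)^2,\qquad\zeta_u=z_d-\varphi(u).
\]
Then $|z-a_u|^2=G(u)-2\zeta_u\rho^2+\rho^4$. For $|w-u|\le2\rho$ we have
\[
|\nabla^2G(w)|\le\tfrac52+4(|\zeta_u|+\rho)\le4(1+|\zeta_u|).
\]
Hence, for $0<\theta\le2\rho$,
\[
\min_\pm G(u\pm\theta e_i)\le G(u)-\theta|\partial_iG(u)|+2(1+|\zeta_u|)\theta^2 .
\]
Suppose that $z$ detects $u$. Then fewer than $l$ points of $X_0$ are strictly closer to $z$ than $a_u$ is. So for every $i<d$, each of $\Theta_1$ and $\Theta_2$ contains a $\theta$ with
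\[
\theta|\partial_iG(u)|\le2(1+|\zeta_u|)\theta^2+2\zeta_u\rho^2-\rho^4 .
\]
If $\theta\in\Theta_2$ and $\zeta_u\le0$, the right side is negative. Therefore $\zeta_u>0$. Taking $\theta\in\Theta_1$, we then obtain
\begin{equation}\label{eq:grad}
|\nabla G(u)|\le6\sqrt d\,(1+\zeta_u)\rho .
\end{equation}

Now suppose that $z$ detects both $u$ and $v$, where $\zeta_u\ge\zeta_v>0$. We have
\[
\tfrac12\bigl(\nabla G(u)-\nabla G(v)\bigr)=(u-v)-\zeta_u\bigl(\nabla\varphi(u)-\nabla\varphi(v)\bigr)-(\zeta_u-\zeta_v)\nabla\varphi(v),
\]
and $|\zeta_u-\zeta_v|\le|u-v|/2$. Take the inner product with $u-v$. The concavity of $\varphi$ and \eqref{eq:grad} give
\[
\bigl(\tfrac34+\tfrac12\zeta_u\bigr)|u-v|^2\le6\sqrt d\,(1+\zeta_u)\rho\,|u-v| .
\]
Thus $|u-v|\le12\sqrt d\rho$, which forces $u=v$.

\emph{Step 3: Averaging.}
Fix the random choices of the rule and run it on $X_0$. By Step 2, its probes detect at most $q$ of the $2q$ elements of $\mathcal U$. If $u$ is not detected, induction on the probes shows that the run on $X_u$ is the same as the run on $X_0$, so that $S\subset X_0$. Averaging over the random choices, we find a fixed $u$ for which this happens with probability at least $1/2$. Now apply \eqref{eq:missed}.
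\end{proof}

\begin{remark}\label{rem:box}
For the five kernels listed after \eqref{eq:kernel}, the lower bounds persist when $\X$ is required to be the smallest box containing $X$. To see this, add terms $\sum_v\mu_vg(v)$, over the vertices $v$ of $\X$, to the functional in the proof of Lemma~\ref{lem:jets}, and let $a\in[-\frac12,\frac12]^{d-1}\times[-1,1]$. The resulting identity in $y$ forces every $\mu_v$ to vanish. For the three singular kernels, let $y\to v$. For the other two, take Fourier transforms: the transform of $\kappa(|\cdot|)$ has no zeros away from the origin \cite{Wendland}, and exponentials with distinct frequencies are independent over the polynomials. So $g$ can be chosen to vanish at all the vertices, and we may add these to each cloud above. The added points do not make a hidden point visible.
\end{remark}

\subsection{The Cost of Adaptive Selection}

We fix a stage of Algorithm~\ref{alg:adaptive}, with parameters $t$, $\tau=t^{1/k}$ and $h$. Cells have diameter $\tau/30$. For $\|f\|_k\le1$, define the local scale
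\[
r_f(x)=\max\Bigl\{\tau,\ \max_{1\le j<k}|\nabla^jf(x)|^{1/(k-j)}\Bigr\}\in[\tau,1].
\]
The proof balances two effects. A step is expensive when $r_f(x)$ is large. But $f$ is small on $V$, so a large $r_f(x)$ also forces $V$ to be thin near $x$, and few cells there can cause steps.

\begin{lemma}\label{lem:scale}
Let $\|f\|_k\le1$ and $r=r_f(x)$. The following hold throughout $B(x,r/3)$.
\begin{enumerate}
\item[(i)] $|\nabla^jf|\le2r^{k-j}$ for $1\le j\le k$.
\item[(ii)] If $r>\tau$, then $|\partial_v^jf|\ge r^{k-j}/2$ for some fixed $1\le j<k$ and some fixed unit vector $v$.
\item[(iii)] $r_f\ge r/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $1\le j<k$, a unit vector $v$ and $y\in B(x,r/3)$, Taylor's theorem gives
\[
|\partial_v^jf(y)-\partial_v^jf(x)|\le\sum_{i=1}^{k-j}r^{k-j-i}\,\frac{(r/3)^i}{i!}\le(e^{1/3}-1)\,r^{k-j}<\tfrac12r^{k-j}.
\]
This proves (i), the case $j=k$ being trivial. If $r>\tau$, choose $j$ and $v$ with $|\partial_v^jf(x)|=r^{k-j}$ to obtain (ii). Statement (iii) follows from (ii) if $r>\tau$, and is trivial if $r=\tau$.
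\end{proof}

When $r>\tau$, statements (i) and (ii) are the derivative hypotheses of Lemma~\ref{lem:thin} in the appendix, with $\omega=r^{k-j}/2$. We use that lemma twice. Put
\[
\beta=(k-2)(d-1)/2 .
\]

\begin{lemma}[Cost of One Step]\label{lem:cover}
Let $\|f\|_k\le1$, let $Q$ be a cell, and let $x\in Q$ satisfy $f(x)\le8t$. Put $r=r_f(x)$. Then $Q\cap\{f\ge3t\}$ can be covered by at most $C(r/\tau)^\beta$ open balls, each contained in $B(x,r/3)\cap\{f>2t\}$.
\end{lemma}

\begin{proof}
Define $\lambda_0>0$ by $\lambda_0^2=t/(2000\,d\,r^{k-2})$. Then $h/\lambda_0\asymp(r/\tau)^{(k-2)/2}$. For a dyadic subcube $Q'$ of $Q$ with center $w$ and side $\lambda$, let $B'=B(w,\sqrt d\lambda)$. Then $Q'\subset B'\subset B(x,\tau/15)$. Starting with $Q'=Q$, apply the first of the following rules that fits.
\begin{enumerate}
\item If $f<3t$ on $Q'$, discard $Q'$.
\item If $f>2t$ on $B'$, keep the ball $B'$.
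\item If $\lambda\le\lambda_0$, keep the ball $\{\Pi>2t\}$, where
\[
\Pi(y)=f(w)+\nabla f(w)\cdot(y-w)-1000\,r^{k-2}|y-w|^2 .
\]
\item Otherwise, split $Q'$ into $2^d$ cubes and process each of them.
\end{enumerate}

We check the ball in rule 3. By Lemma~\ref{lem:scale}(i), $f(w)\le8t+2r^{k-1}\tau/30\le9r^k$. For $|y-w|=\xi r$ with $\xi\ge1/10$, it follows that $\Pi(y)\le r^k(9+2\xi-1000\xi^2)<0$. The ball therefore lies in $B(w,r/10)\subset B(x,r/3)$. On $B(x,r/3)$, Taylor's theorem gives
\[
f(y)-1001\,r^{k-2}|y-w|^2\le\Pi(y)\le f(y).
\]
By the right inequality, $f>2t$ on the ball. By the left one, and since $1001\,r^{k-2}d\lambda_0^2<t$, the ball contains $Q'\cap\{f\ge3t\}$.

It remains to count the cubes. If $r=\tau$, then $h/\lambda_0\le C$ and there are at most $C$ of them. Suppose that $r>\tau$. If $Q'$ is split, then rules 1 and 2 have failed, so $B'$ meets the level set $\{f=2t\}$. Apply Lemma~\ref{lem:thin} to $f-2t$ with $R=\tau/15$. It shows that at most $C(h/\lambda)^{d-1}$ cubes of side $\lambda$ are split. Since $d\ge2$, the sum over the dyadic values $\lambda>\lambda_0$ is at most $C(h/\lambda_0)^{d-1}\le C(r/\tau)^\beta$. Each split creates $2^d$ cubes, which proves the bound.
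\end{proof}

Let $V_0$ denote the set $V$ at the start of the stage, and let
\[
\mathcal F=\{f:\|f\|_k\le1,\ \|f\|_{V_0}\le8t\}.
\]
Every $f$ chosen during the stage belongs to $\mathcal F$. In the first stage this holds because $8t>1$. In later stages it follows from the stopping condition of the previous stage, applied to $f$ and $-f$. In particular, Lemma~\ref{lem:cover} is applicable in line 8 of the algorithm. For each of the finitely many cells $Q$ that meet $V_0$, put
\[
r_Q=\sup\{r_f(y):f\in\mathcal F,\ y\in Q\cap V_0\}.
\]
All sums over $Q$ below run over these cells.

\begin{lemma}[Cost of One Stage]\label{lem:charge}
The stage terminates after at most $C\sum_Q(r_Q/\tau)^\beta$ probes.
\end{lemma}

\begin{proof}
Consider a step with data $f$, $x$ and $Q$. We charge it to a cell as follows.

\emph{Case I: Some probe returns a point $s$ inside its own ball.} Then $f(s)>2t$, and $r_f(x)\le2r_f(s)$ by Lemma~\ref{lem:scale}(iii). Also $s\in X\subset V_0$. Charge the step to a cell containing $s$. Since $s$ joins $S$, every function $\tilde f$ chosen later in the stage satisfies $\tilde f(s)\le t$.

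\emph{Case II: No probe does so.} Then all the balls are removed from $V$, so $f<3t$ on $V\cap Q$ from now on. Charge the step to $Q$. A later step of Case II charged to $Q$ has data $\tilde f$ and $\tilde x\in V\cap Q$ with $\tilde f(\tilde x)>4t$, whereas $f(\tilde x)<3t$.

By Lemma~\ref{lem:cover}, a step of either case that is charged to a cell $Q$ uses at most $C(r_Q/\tau)^\beta$ probes. It remains to bound the number of steps charged to one cell.

The functions of two steps of the same case charged to $Q$ satisfy $\|f-\tilde f\|_{Q\cap V_0}>t$. Each such function is bounded by $8t$ on $Q\cap V_0$. On $Q$, it is within $(\tau/30)^k\le t/4$ of its Taylor polynomial of degree $k-1$. In the norm $\|\cdot\|_{Q\cap V_0}$, the restrictions of these polynomials are $t/2$-separated and have norm at most $9t$. They lie in a space of dimension at most $D=\binom{k-1+d}{d}$. Comparing the volumes of balls in that space shows that there are at most $37^D$ of them. So each cell is charged at most $2\cdot37^D$ times.
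\end{proof}

\begin{lemma}[Few Cells Are Expensive]\label{lem:sum}
We have $\sum_Q(r_Q/\tau)^\beta\le Ct^{-\gamma}$.
\end{lemma}

\begin{proof}
For each cell choose $f_Q\in\mathcal F$ and $y_Q\in Q\cap V_0$ with $\sigma_Q:=r_{f_Q}(y_Q)\ge r_Q/2$. Go through the balls $B(y_Q,\sigma_Q/20)$ in order of decreasing radius, and keep a ball if it is disjoint from those already kept. Let $\mathcal P$ be the set of cells whose balls are kept. These balls lie in $[-2,2]^d$, so
\begin{equation}\label{eq:vitali}
\sum_{P\in\mathcal P}\sigma_P^d\le C .
\end{equation}
Every cell $Q$ can be assigned to some $P\in\mathcal P$ with $\sigma_Q\le\sigma_P$ and $|y_Q-y_P|<\sigma_P/10$.

We claim that at most $C(\sigma_P/\tau)^{d-1}$ cells are assigned to $P$. This is clear if $\sigma_P=\tau$. Otherwise, let $j$ be given by Lemma~\ref{lem:scale}(ii) for $f_P$ at $y_P$, and put $\omega=\sigma_P^{k-j}/2$. Since $y_Q\in V_0$ and $f_P\in\mathcal F$,
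\[
|f_P(y_Q)|\le8\tau^k\le8\sigma_P^{k-j}\tau^j=16(30\sqrt d)^j\,\omega h^j .
\]
Apply Lemma~\ref{lem:thin} to $f_P$ with $R=\sigma_P/10$ and $\lambda=h$. It covers the points $y_Q$ of the assigned cells by $C(\sigma_P/\tau)^{d-1}$ balls of radius $h$. Each such ball meets at most $C$ cells, which proves the claim.

Finally, $\beta+d-1=k(d-1)/2\le k\gamma$ and $d\le k\gamma$. Since $\tau\le\sigma_P\le1$, the claim and \eqref{eq:vitali} give
\[
\sum_Q\Bigl(\frac{r_Q}\tau\Bigr)^\beta
\le C\sum_{P\in\mathcal P}\Bigl(\frac{\sigma_P}\tau\Bigr)^{\beta+d-1}
\le C\sum_{P\in\mathcal P}\Bigl(\frac{\sigma_P}\tau\Bigr)^{k\gamma}
\le Ct^{-\gamma}\sum_{P\in\mathcal P}\sigma_P^d\le Ct^{-\gamma}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Ck}]
By Lemmas~\ref{lem:charge} and~\ref{lem:sum}, the stage with parameter $t$ uses at most $Ct^{-\gamma}$ probes. The last stage has $\eps/8<t\le\eps/4$, so the geometric sum over all stages is at most $C\eps^{-\gamma}$. Let $f\ne0$ with $\|f\|_k<\infty$. The last stopping condition, applied to $\pm f/\max\{\|f\|_k,\|f\|_S/t\}$, gives
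\[
\|f\|_X\le\|f\|_V\le4\max\{\|f\|_S,\ t\|f\|_k\}\le4\|f\|_S+\eps\|f\|_k .
\]

For the converse, apply Proposition~\ref{prop:lower} and Lemma~\ref{lem:dual}(i) to the Gaussian kernel and any fixed $\Y$. They give $\eps\ge cq^{-2/(d-1)}$. Next, let $X$ be a grid with more than $q$ points and spacing $\delta\asymp q^{-1/d}$. The rule always misses some $a\in X$. A smooth bump supported in $B(a,\delta)$ with $\|f\|_k\le1$ and $f(a)=c\delta^k$ vanishes on $S$. Hence $\eps\ge cq^{-k/d}$ as well.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The lower bound is Proposition~\ref{prop:lower}. For the upper bound take $k=4$, so that $\gamma=(d-1)/2$ for all $d\ge2$. For large $q$, Algorithm~\ref{alg:adaptive} with $\eps=Cq^{-2/(d-1)}$ uses at most $q$ probes, and Lemma~\ref{lem:dual}(i) applies. The additional neighbors returned when $l>1$ cannot increase $E$. For bounded $q$, the bound is trivial.
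\end{proof}

\subsection{Convergence of the Cross Approximation}

\begin{theorem}\label{thm:cross}
Let $\K$ satisfy \eqref{eq:kernel}, and let $k\ge1$ and $0<\eps\le\frac12$. Suppose that $S$ and $T$ are $(k,\eps)$-norming for $X$ and $Y$, respectively, and that $(I,J)$ maximizes \eqref{eq:vol}. Then $n=\#I\le C\log^d(1/\eps)$, and
\[
\|\K(X,Y)-\K(X,J)\K(I,J)^{-1}\K(I,Y)\|_{\max}\le C(1+n)^2\eps .
\]
\end{theorem}

\begin{proof}
The maximum of \eqref{eq:vol} is at least $1$, so $A=\K(I,J)$ is invertible. Put
\[
\mathbf u(x)=\K(x,J)A^{-1},\qquad\mathbf v(y)=A^{-1}\K(I,y),\qquad\mathcal R(x,y)=\K(x,y)-\K(x,J)A^{-1}\K(I,y).
\]
Compare $(I,J)$ with the pairs obtained by exchanging one index, by adding a row and a column, and by deleting a row and a column. Cramer's rule and the Schur determinant formula give, for $x\in S$ and $y\in T$,
\[
\|\mathbf u(x)\|_{\max}\le1,\qquad\|\mathbf v(y)\|_{\max}\le1,\qquad|\mathcal R(x,y)|\le\eps,\qquad\|A^{-1}\|_{\max}\le1/\eps .
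\]

We now use the norming property three times. First, for $y\in T$, the function $\mathcal R(\cdot,y)=\K(\cdot,y)-\K(\cdot,J)\mathbf v(y)$ has $C^k$ norm at most $C(1+n)$. Hence $|\mathcal R|\le C(1+n)\eps$ on $X\times T$. Second, each entry of $\mathbf u$ has $C^k$ norm at most $Cn/\eps$, so it is bounded by $4+Cn$ on $X$. Third, for $x\in X$, the function $\mathcal R(x,\cdot)=\K(x,\cdot)-\mathbf u(x)\K(I,\cdot)$ then has $C^k$ norm at most $C(1+n)^2$. This gives the stated bound on $X\times Y$.

For the rank, let $n\ge2$. The smallest singular value of $A$ is at least $\eps/n$. Since $\K$ is analytic near $\X\times\Y$, Chebyshev interpolation in $x$ on $\mathcal C_m$ has uniform error at most $Ce^{-cm}$ (apply \cite[Theorem 8.2]{ATAP} in each coordinate). The interpolant has rank at most $m^d$. Taking the largest $m$ with $m^d<n$, we get $\eps/n\le Cn\exp(-cn^{1/d})$. Hence $n\le C\log^d(1/\eps)$.
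\end{proof}

In particular, $q\ge2$ adaptive probes in each cloud suffice for a cross approximation of rank $O(\log^dq)$ and error $O(q^{-2/(d-1)}\log^{2d}q)$. By Theorem~\ref{thm:main}(c), the power of $q$ is optimal.

\section{Conclusion}\label{sec:concl}

For the kernels \eqref{eq:kernel} on disjoint cubes in dimension $d\ge2$, the worst-case error of LoC-NS has order $q^{-1/d}$. Enlarging the grid improves this to $q^{-2/d}$, and adaptivity improves it to $q^{-2/(d-1)}$. Neither randomization nor additional neighbors improve these two rates.

These are worst-case results for entrywise error and exact Euclidean searches. They do not contradict the fast convergence observed in \cite{LoCCA} on densely sampled regions. They also do not restrict methods that read the whole cloud, or that use skeleton points outside it. Algorithm~\ref{alg:adaptive} has large constants and unrestricted computation between probes, and we report no numerical experiments. Finding a practical rule with the same rate remains open, as does removing the logarithmic factor from the error in Theorem~\ref{thm:cross}.

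\appendix
\section{An Auxiliary Result on Sublevel Sets}

We use the multivariate Remez inequality \cite{BG} in the following form. If $B\subset\R^d$ is a ball and a measurable set $F\subset B$ has at least half its volume, then $\|\Pi\|_B\le C(d,j)\|\Pi\|_F$ for all polynomials $\Pi$ of degree at most $j$.

\begin{lemma}\label{lem:thin}
Let $j\ge1$, $A\ge1$, $\omega>0$ and $0<\lambda\le R$. Suppose that $g\in C^j(B(x,2R))$ satisfies $|\nabla^jg|\le4\omega$ and $|\partial_v^jg|\ge\omega$ on this ball, for a fixed unit vector $v$. Then the set
\[
Z=\{y\in B(x,R):|g(y)|\le A\omega\lambda^j\}
\]
can be covered by $C(d,j,A)\,(R/\lambda)^{d-1}$ balls of radius $\lambda$.
\end{lemma}

\begin{proof}
Choose a basis of unit vectors $v_1,\dots,v_d$ with $|v_i-v|\le1/(8j)$, whose condition number depends only on $d$ and $j$. By multilinearity, $|\partial_{v_i}^jg|\ge\omega/2$. Put $\mu=L\lambda$, where $L\ge1$ will be fixed later. Until then, constants depend only on $d$ and $j$.

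Let $\psi$ be the restriction of $g$ to a chord of $B(x,2R)$ parallel to some $v_i$. By Rolle's theorem, $\psi\psi'$ has at most $2j-1$ zeros. Call a point of the chord \emph{exceptional} if it is within $\mu$ of one of these zeros or of an endpoint. Let $W$ be the set of points that are exceptional for at least one $i$. It is relatively closed in $B(x,2R)$, and Fubini's theorem gives
\begin{equation}\label{eq:W}
\operatorname{vol}(W)\le C\mu R^{d-1}.
\end{equation}

At a point $s$ of the chord that is not exceptional, $|\psi|$ is monotone on $[s-\mu,s+\mu]$. So $|\psi|\le|\psi(s)|$ on one half of this interval. The $j$-th finite difference with step $\mu/j$ on that half gives $|\psi(s)|\ge c\omega\mu^j$. On the same half, the Taylor polynomial of $\psi$ of degree $j$ at $s$ is bounded by $|\psi(s)|+8\omega\mu^j\le C|\psi(s)|$. Markov's inequality then gives $\mu|\psi'(s)|\le C|\psi(s)|$. Consequently,
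\begin{equation}\label{eq:good}
|g|\ge c\omega\mu^j\quad\text{and}\quad\mu|\nabla g|\le C|g|\qquad\text{on }B(x,2R)\setminus W .
\end{equation}

Let $y\in B(x,R)$ and $B=B(y,\lambda/2)$, and suppose that $W$ occupies at most half of $B$. By \eqref{eq:good}, $M=\|g\|_B\ge cL^j\omega\lambda^j$. Let $\Pi$ be the Taylor polynomial of $g$ of degree $j$ at $y$. On $B$ we have $\lambda|\nabla g-\nabla\Pi|\le8\omega\lambda^j\le CM/L$. Together with \eqref{eq:good}, this gives $\lambda|\nabla\Pi|\le CM/L$ on $B\setminus W$. The Remez inequality extends this bound to $B$, so $\lambda|\nabla g|\le CM/L$ on $B$. Now fix $L=L(d,j,A)$ so large that these estimates imply $|g(y)|\ge M/2>A\omega\lambda^j$. Then $y\notin Z$.

Thus $W$ occupies more than half of $B(y,\lambda/2)$ for every $y\in Z$. For the points of a maximal $\lambda$-separated subset of $Z$, these balls are disjoint. By \eqref{eq:W}, there are at most $CL(R/\lambda)^{d-1}$ such points. The balls of radius $\lambda$ around them cover $Z$.
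\end{proof}

{\footnotesize
\begin{thebibliography}{99}
\bibitem{AHV} P.~K. Agarwal, S. Har-Peled and K.~R. Varadarajan, \emph{Geometric approximation via coresets}, in Combinatorial and Computational Geometry, MSRI Publications 52, 2005.
\bibitem{Banach} S. Banach, \emph{\"Uber homogene Polynome in $(L^2)$}, Studia Math. 7 (1938).
\bibitem{BS} H. Black and G. So, \emph{Learning nearest-neighbor maps from adaptive queries}, arXiv:2608.07352, 2026.
\bibitem{BI} E.~M. Bronshtein and L.~D. Ivanov, \emph{The approximation of convex sets by polyhedra}, Siberian Math. J. 16 (1975).
\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg, \emph{On an extremal problem for polynomials in $n$ variables}, Math. USSR-Izv. 7 (1973).
\bibitem{CCX} D. Cai, E. Chow and Y. Xi, \emph{Data-driven linear complexity low-rank approximation of general kernel matrices: a geometric approach}, arXiv:2212.12674.
\bibitem{CNX} D. Cai, J. Nagy and Y. Xi, \emph{Fast deterministic approximation of symmetric indefinite kernel matrices with high dimensional datasets}, arXiv:2102.05215.
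\bibitem{CD} L. Cambier and E. Darve, \emph{Fast low-rank kernel matrix factorization using skeletonized interpolation}, SIAM J. Sci. Comput. 41 (2019), A1652--A1680.
\bibitem{Dudley} R.~M. Dudley, \emph{Metric entropy of some classes of sets with differentiable boundaries}, J. Approx. Theory 10 (1974).
\bibitem{FP} C. Fefferman and D.~H. Phong, \emph{On positivity of pseudo-differential operators}, Proc. Natl. Acad. Sci. USA 75 (1978).
\bibitem{GT} S.~A. Goreinov and E.~E. Tyrtyshnikov, \emph{The maximal-volume concept in approximation by low-rank matrices}, Contemp. Math. 280 (2001).
\bibitem{HKMR} S. Har-Peled, N. Kumar, D.~M. Mount and B. Raichel, \emph{Space exploration via proximity search}, arXiv:1412.1398.
\bibitem{LoCCA} S. Singh, S. Dutta and S. Ambikasaran, \emph{LoCCA: Localized Chebyshev cross approximation for kernel matrix factorization via nodal perturbation stability}, arXiv:2609.07882, 2026.
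\bibitem{ATAP} L.~N. Trefethen, \emph{Approximation Theory and Approximation Practice}, extended edition, SIAM, 2019.
\bibitem{Wendland} H. Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, 2005.
\bibitem{Wu} H.-N. Wu, \emph{When do perturbed Chebyshev--Lobatto points remain Chebyshev?}, arXiv:2606.23409, 2026.
\bibitem{Yomdin} Y. Yomdin, \emph{The set of zeroes of an ``almost polynomial'' function}, Proc. Amer. Math. Soc. 90 (1984).
\end{thebibliography}}

\end{document}
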